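# Continuous, Strictly Monotone Choice Rules Yield Exactly Two Stit Logics of Conditional Doxastic Oughts over Finite Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deontic stit logic has been extended with doxastic oughts, which describe the effects of the actions that maximize expected utility. We ask how much of this choice rule the logic can detect. We replace expected utility by any continuous weak order on lotteries that strictly respects stochastic dominance, and we work with finite multi-agent models that have conditional beliefs and one value function. For unconditional oughts, all such rules have the same logic. For conditional oughts, defined by conditioning the probabilities, a rule shared by the agents has one of exactly two logics. If it never prefers a mixture to both components, it has the logic of expected utility. Otherwise it has only the laws that hold for arbitrary rankings of events. One formula separates the cases. In the language without dominance-based oughts, the dichotomy persists under a full-support common prior with act-independent states. If each agent has at most $k\ge2$ actions per moment, there are instead continuum many logics. That of expected utility is then the strongest, and exactly the weighted-utility rules attain it.

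## 1 Introduction

A theory of what agents ought to do in the light of their beliefs needs a choice rule. Horty's deontic stit theory [12] uses dominance, as does its epistemic refinement [18]. Ramírez Abarca and Broersen [19] add conditional probabilities and define a *doxastic ought* by maximization of expected utility. They intend their logic for the verification of artificial agents, and they propose conditional doxastic oughts as the next step. However, none of their axioms for the doxastic ought appears to depend on taking expectations. Which laws of obligation are owed to the choice rule?

Consider a surgeon who can operate or prescribe a drug. If she learned that an operation would reveal a contained tumor, she ought not to operate. If she learned that it would reveal a spreading tumor, she also ought not to operate. Under expected utility it follows that she ought not to operate. Under some attitudes toward risk it does not. One might therefore expect each attitude toward risk to have its own deontic logic, so that a specification proved for one kind of agent would have to be proved again for the next.

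We show that, over the finite models of [19], the surgeon's inference is the only test needed. Call a rule *regular* if it is a continuous weak order on lotteries that strictly respects stochastic dominance. **A regular rule that validates this inference has exactly the logic of expected utility. A regular rule that does not has exactly the logic of arbitrary rankings of events** (Theorem 2). This holds for nested formulas that combine agency, knowledge, conditional belief, and objective, subjective, and conditional doxastic oughts.

The dichotomy depends on there being no fixed bound on the number of actions. With a bound there are continuum many logics (Theorem 4), and the laws of expected utility constrain the rule much more (Theorem 3). For a regular rule shared by all agents, and $k\ge2$, we obtain the following.

| Finite models | Rules that validate every law of expected utility |
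|---|---|
| All | Those that never prefer a mixture to both components |
| At most $k$ actions | Weighted utility |
| At most $k$ actions, full-support common prior, act-independent states | Expectation of a strictly increasing function of value |

Logics that connect obligation with expected value usually fix their choice rule [7, 16, 19]. Murakami [15] and van Berkel and Lyon [1] study when the utilities of dominance-based stit theory can be replaced by relational structure. Bjorndahl, Halpern, and Pass [2] axiomatize rationality in a given game under a range of decision rules. Chu and Halpern [6] represent other rules by generalizing the arithmetic of expectation. We know of no earlier classification of choice rules by the deontic logics that they generate. The dividing property in Theorem 2 is quasiconvexity, familiar from Machina [14] and Green [9]. The representation steps in Theorem 3 are classical [3, 5, 8, 11], and our contribution there is to identify the models over which the logic enforces them.

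Section 2 recalls the models. Section 3 introduces choice rules and conditional oughts, and Section 4 gives a qualitative semantics. Section 5 states the results. They are proved in the Appendix.

## 2 Epistemic Deontic Stit with Beliefs

**Definition 1 (Language).** Fix a finite nonempty set $Ags$ of agents and countably many atoms $q$. Formulas are given by

$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\alpha]\varphi\mid K_\alpha\varphi\mid B_\alpha^\varphi\varphi\mid\odot[\alpha]\varphi\mid\odot_{\mathcal S}[\alpha]\varphi\mid O_\alpha^\varphi\varphi .$$

The formula $O_\alpha^\psi\varphi$ says that, given $\psi$, agent $\alpha$ doxastically ought to see to it that $\varphi$. It is written $\odot_{\mathcal B}[\alpha]^\psi\varphi$ in [19]. We abbreviate $O_\alpha^\top$ by $O_\alpha$, and $\neg O_\alpha^\psi\neg$ by $\mathsf{May}_\alpha^\psi$. A formula is *unconditional* if each of its doxastic oughts has the condition $\top$. These are the formulas treated in [19]. A formula is *dominance-free* if it contains neither $\odot$ nor $\odot_{\mathcal S}$.

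**Definition 2 (Models).** A *model* has a finite nonempty set $W$ of indices, a partition of $W$ into *moments*, a valuation, and one value function $V:W\to\mathbb R$. For each agent $\alpha$ it also has the following.

- A partition of each moment into $\alpha$'s *actions*. Any selection of one action per agent at a moment has nonempty intersection.
- A partition of $W$ into information sets, which we call $\alpha$'s *options*. Each is a union of actions of $\alpha$. Two options that meet a common moment meet exactly the same moments.
- A two-place function $\mu_\alpha$. For nonempty $Y\subseteq W$, $\mu_\alpha(\cdot\mid Y)$ is a probability concentrated on $Y$. Moreover, $\mu_\alpha(\cdot\mid\emptyset)=1$, and $\mu_\alpha(X\cap Y\mid Z)=\mu_\alpha(X\mid Y\cap Z)\,\mu_\alpha(Y\mid Z)$.

The options that meet the moment of $w$ form the *decision problem* $D_\alpha(w)$. A *state* of $\alpha$ is the intersection of a moment with one action of each other agent.

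A model is *$k$-bounded* if no agent has more than $k$ actions at a moment. It is *classical* if all $\mu_\alpha$ come from conditioning one full-support probability on $W$ and, conditional on any decision problem of any $\alpha$, the option and the state of $\alpha$ are independent.

**Remark 1.** These are the finite branching-time models of [19] with the temporal order omitted, since no operator refers to it. To restore it, place above each moment one final moment for each of its indices. Make the new indices epistemically isolated and less plausible than the old ones. Truth at the old indices is unchanged. We require a proper probability for every nonempty condition, in accordance with the weak consistency axiom of [19].

Write $\|\varphi\|$ for the set of indices where $\varphi$ holds. The formulas $\Box\varphi$, $[\alpha]\varphi$, and $K_\alpha\varphi$ say that the current moment, action, and option, respectively, lie in $\|\varphi\|$. The formula $B_\alpha^\psi\varphi$ says that $\mu_\alpha(\|\varphi\|\mid C\cap\|\psi\|)=1$ for the current option $C$.

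Let $X,Y$ be two actions of $\alpha$ at one moment, or two options in one decision problem. Write $X\trianglelefteq Y$ if, for every state $S$ of $\alpha$, each value on $X\cap S$ is at most each value on $Y\cap S$. Call $X$ *dominated* if $X\trianglelefteq Y$ but not $Y\trianglelefteq X$ for some such $Y$. The objective ought $\odot[\alpha]\varphi$ says that all undominated actions at the current moment lie in $\|\varphi\|$. The subjective ought $\odot_{\mathcal S}[\alpha]\varphi$ says the same of the undominated options in the current decision problem.

We use the standard description of a finite two-place probability by *levels*. The first level of an option $C$ is the support of $\mu_\alpha(\cdot\mid C)$. The second is the support of $\mu_\alpha$ conditional on the rest of $C$, and so on. Each index $w$ receives a positive *weight* $p_\alpha(w)$ at its own level. For nonempty $X\subseteq C$, let $\mathrm{top}(X)$ be the intersection of $X$ with the first level that it meets. By the chain rule, $\mu_\alpha(\cdot\mid X)$ is obtained by normalizing the weights on $\mathrm{top}(X)$. Conversely, any choice of levels and positive weights on the options comes from some $\mu_\alpha$: list all the levels in one sequence that respects their order within each option.

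## 3 Introducing Choice Rules

A *lottery* is a finitely supported probability on $\mathbb R$. We write $\delta_x$ for the sure value $x$, and $\mathbf b(t)$ for $(1-t)\delta_0+t\delta_1$.

**Definition 3 (Rules).** A *rule* is a complete and transitive relation $\succeq$ on lotteries, with strict part $\succ$ and indifference $\sim$. It is *regular* if it has two properties.

- *Monotonicity:* $P\succ Q$ whenever $P\ne Q$ and $P$ first-order stochastically dominates $Q$.
- *Continuity:* for every finite $F\subseteq\mathbb R$, the relation is closed on the simplex $\Delta(F)$ of lotteries supported in $F$.

A rule is *mixture-averse* if no mixture $tP+(1-t)Q$ is strictly preferred to both $P$ and $Q$.

A regular rule has a continuous numerical representation on each $\Delta(F)$. Indeed, for $|F|\ge2$, each $P$ is indifferent to exactly one mixture of $\delta_{\min F}$ and $\delta_{\max F}$, and the weight of $\delta_{\max F}$ in that mixture is such a representation.

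We write $\mathrm{EU}$ for the rule of [19], which compares expected values. Three other families will appear.

- *Weighted utility* [5] compares $\int u\,\omega\,dP\big/\int\omega\,dP$, where $u:\mathbb R\to\mathbb R$ and $\omega:\mathbb R\to(0,\infty)$.
- *Rank-dependent* rules [4, 17] give a lottery on $x_1<\dots<x_n$ the score $x_1+\sum_{i<n}(x_{i+1}-x_i)\,f(P(x>x_i))$, where $f$ is an increasing homeomorphism of $[0,1]$. They are regular. If $f$ is convex, the score is convex in $P$, so the rule is mixture-averse.
- The *disappointment-averse* rule $\succeq_\kappa$, for $\kappa\ge1$, is Gul's rule [10] with linear utility. It scores $P$ by the unique zero of the strictly decreasing function
$$G_P(c)=\int\big[(x-c)^+-\kappa(c-x)^+\big]\,dP(x).$$
It is regular, and it is mixture-averse because $G_P(c)$ is linear in $P$.

The conclusion of [19] suggests evaluating a conditional ought on the indices where the condition holds. We make that suggestion precise as follows.

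**Definition 4 (Conditional doxastic oughts).** Let $\mathbf R=(\succeq_\alpha)_{\alpha\in Ags}$ be a profile of rules. For nonempty $X\subseteq W$, let $\lambda_\alpha(X)$ be the distribution of $V$ under $\mu_\alpha(\cdot\mid X)$. Among the options $C\in D_\alpha(w)$ that meet $\|\psi\|$, call *best given $\psi$* those for which $\lambda_\alpha(C\cap\|\psi\|)$ is $\succeq_\alpha$-greatest. Then

$$w\models O_\alpha^\psi\varphi\quad\text{iff}\quad C\cap\|\psi\|\subseteq\|\varphi\|\ \text{ for every option } C\text{ that is best given }\psi.$$

Let $\mathrm{Log}(\mathbf R)$ be the set of formulas valid in all models under $\mathbf R$, and $\mathrm{Log}_k(\mathbf R)$ the set of those valid in all $k$-bounded models. A single rule stands for the profile in which every agent uses it.

For $\mathrm{EU}$ and $\psi=\top$ this is the clause of [19]. One could instead require $C\subseteq\|\varphi\|$. The two operators are interdefinable, by replacing $\varphi$ with $K_\alpha\varphi$ in one direction and with $\psi\to\varphi$ in the other.

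### 3.1 Example

Let $q$ say that the surgeon $\alpha$ operates, and let $r$ say that the tumor is contained. Her inference is

$$O_\alpha^{K_\alpha q\to r}\neg K_\alpha q\ \wedge\ O_\alpha^{K_\alpha q\to\neg r}\neg K_\alpha q\ \to\ O_\alpha\neg K_\alpha q.\tag{$\mathrm{Cases}_\alpha$}$$

**Example 1.** The drug yields the sure value $11$. Given an operation, $r$ has probability $1/2$. If $r$ holds, the operation yields $10$. Otherwise it yields $20$ with probability $1/4$ and $0$ with probability $3/4$.

Let the surgeon use the rank-dependent rule with $f(t)=\sqrt t$. Under either condition the operation scores $10$, so she ought not to operate. Unconditionally it scores $10\sqrt{5/8}+10\sqrt{1/8}>11$, so she ought to operate. This regular rule is therefore not mixture-averse, and it refutes $\mathrm{Cases}_\alpha$.

## 4 Introducing Rankings

To compare rules, we use a semantics in which doxastic oughts do not depend on numbers.

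**Definition 5 (Ranked models).** A set is *flat* for $\alpha$ if it is a nonempty subset of one level of one option. A *ranked model* is a model with, for each $\alpha$, an arbitrary function $\rho_\alpha$ from flat sets to positive integers. In it, the options that are best given $\psi$ are those that meet $\|\psi\|$ and maximize $\rho_\alpha(\mathrm{top}(C\cap\|\psi\|))$. All other clauses are unchanged.

Every model under a profile *induces* a ranked model with the same true formulas: rank the flat sets $X$ by their lotteries $\lambda_\alpha(X)$.

**Definition 6 (Balance).** A ranking $\rho$ is *balanced* if the following holds for all flat sets $X,Y_1,\dots,Y_n$. Suppose that $\mathbf 1_X=\sum_ic_i\mathbf 1_{Y_i}$ with all $c_i>0$, and that $\rho(Y_i)\le\rho(X)$ for all $i$. Then $\rho(Y_i)=\rho(X)$ for all $i$.

The families $(Y_i)$ here are the balanced collections of cooperative game theory [21].

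## 5 Classification and Logic Properties

The language of [19] cannot distinguish regular rules at all.

**Theorem 1.** *All profiles of regular rules validate the same unconditional formulas. The same holds over $k$-bounded models, for each $k$.*

Conditional oughts reveal exactly one fact about each agent's rule. Let $A(\mathbf R)$ be the set of agents whose rules in $\mathbf R$ are mixture-averse.

**Theorem 2 (Dichotomy).** *Let $\mathbf R$ and $\mathbf R'$ be profiles of regular rules.*

*(a) $\mathrm{Log}(\mathbf R)$ is the set of formulas valid in all ranked models in which $\rho_\alpha$ is balanced for every $\alpha\in A(\mathbf R)$.*

*(b) $\mathrm{Cases}_\alpha\in\mathrm{Log}(\mathbf R)$ iff $\alpha\in A(\mathbf R)$.*

*(c) $\mathrm{Log}(\mathbf R)\subseteq\mathrm{Log}(\mathbf R')$ iff $A(\mathbf R)\subseteq A(\mathbf R')$. Hence profiles of regular rules yield exactly $2^{|Ags|}$ logics, and shared regular rules yield exactly two.*

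*All three statements also hold if models and ranked models are required to be classical and formulas are required to be dominance-free.*

Thus a formula proved valid for expected-utility maximizers is valid for all agents with regular mixture-averse rules, even if their rules differ. No further formula becomes valid for such agents.

**Remark 2.** Monotonicity must be strict. The satisficing rule with score $\min(\int x\,dP,0)$ is continuous, weakly monotone, and mixture-averse. It validates $\mathrm{Cases}_\alpha$, by the argument for Theorem 2(b). Now consider, omitting agent subscripts,

$$\Box(Kq\to\neg B^\top\neg r)\wedge O^{Kq\to r}\neg Kq\wedge\mathsf{May}^{Kq\to\neg r}\neg Kq\ \to\ O\neg Kq .$$

This formula is valid for $\mathrm{EU}$. Under its antecedent, let $v$ be the best expectation of an option outside $\|Kq\|$. Each option inside $\|Kq\|$ gives $r$ positive probability. Its expectation is below $v$ given $r$, and at most $v$ given $\neg r$, so it is below $v$. The satisficing rule refutes the formula: let one option, satisfying $q$, yield $-1$ on $r$ and $3$ on $\neg r$ with equal probabilities, and let another yield $0$. So this rule has a third logic.

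A bound on the number of actions allows a formula to refer to one particular option under several conditions. This changes the classification.

**Theorem 3 (Bounded choice).** *Let $k\ge2$, and let all agents share a regular rule $\succeq$.*

*(a) $\mathrm{Log}_k(\succeq)\subseteq\mathrm{Log}_k(\mathrm{EU})$. Equality holds iff $\succeq$ is a weighted-utility rule. There is one formula, independent of $\succeq$, that belongs to $\mathrm{Log}_k(\succeq)$ iff equality holds.*

*(b) Over $k$-bounded classical models, $\succeq$ validates every formula that $\mathrm{EU}$ validates iff it compares the expectations of some strictly increasing function of value.*

**Theorem 4 (Continuum many logics).** *Let $k\ge2$. For all integers $b>a\ge1$ there is a formula that is satisfiable in a $k$-bounded model under $\succeq_\kappa$ iff $b/a\le\kappa$. Hence the logics $\mathrm{Log}_k(\succeq_\kappa)$, for $\kappa\ge1$, are pairwise distinct, and all but countably many have no recursive axiomatization.*

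By contrast, Theorem 2 gives $\mathrm{Log}(\succeq_\kappa)=\mathrm{Log}(\mathrm{EU})$ for every $\kappa\ge1$.

## 6 Conclusion

Among regular rules, the logic of conditional doxastic oughts over finite models records only whether each agent is mixture-averse. The axiomatization problem raised in [19] therefore has just two instances for shared regular rules, and both have a qualitative semantics. We have classified these logics and have not given proof systems for them. Under bounded choice, the laws of expected utility characterize weighted utility, and the logic can determine a real parameter of an agent's attitude toward risk.

Three questions are not settled here. One is whether the dichotomy holds on classical models when the dominance-based oughts are included. Another is what happens on infinite models. The third is which regular rules share a logic under bounded choice, below the strongest one.

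## Appendix

### A. From rankings to models

The idea is to replace each option by several copies with different lotteries. The copies satisfy the same formulas, so a doxastic ought registers only the best of them. Different copies may be best under different conditions.

**Definition 7 (Envelopes).** In a ranked model, let $\rho_\alpha$ take values in $\{1,\dots,d\}$. An *envelope* of $\rho_\alpha$ for a rule $\succeq$ consists of:

- lotteries $L_1\prec\dots\prec L_d$;
- a finite nonempty set $J$;
- lotteries $P_w^j$, for $j\in J$ and $w\in W$, each giving positive probability to the value $0$.

For every flat $Y$, the mixtures $P^j(Y)=\sum_{w\in Y}\mu_\alpha(\{w\}\mid Y)P_w^j$ must satisfy

$$P^j(Y)\preceq L_{\rho_\alpha(Y)}\ \text{ for all } j\in J,\quad\text{with indifference for some } j\in J.\tag{1}$$

**Lemma 1 (Transfer).** *Let $\mathbf R$ be a profile of regular rules. Let $\mathcal M$ be a ranked model in which each $\rho_\alpha$ has an envelope for $\succeq_\alpha$, with index set $J_\alpha$.*

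*(a) Every formula satisfied in $\mathcal M$ is satisfied under $\mathbf R$ in some model. If $\mathcal M$ is $k$-bounded and all $J_\alpha$ are singletons, that model can be taken $k$-bounded.*

*(b) If $\mathcal M$ is classical, every dominance-free formula satisfied in $\mathcal M$ is satisfied under $\mathbf R$ in some classical model.*

*Proof.* Take the sets $J_\alpha$ disjoint, so that a superscript in $J_\alpha$ identifies the agent.

(a) Let $T$ be the finite set of differences $x-V(w)$, where $w\in W$ and $x$ is in the support of a lottery of some envelope. Put

$$W'=W\times\prod_\alpha J_\alpha\times T,\qquad V'(w,j,t)=V(w)+t.$$

Atoms are evaluated at $w$. A new moment is specified by an old moment and a number $t$. An action of $\alpha$ there is specified by an old action and a coordinate $j_\alpha$. An option of $\alpha$ is specified by an old option $C$ and a coordinate $j_\alpha$, with $t$ unrestricted. The conditions on actions and options in Definition 2 are inherited. If all $J_\alpha$ are singletons, the numbers of actions are unchanged.

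We define levels on the option $(C,j_\alpha)$. Fix the other coordinates of $j$ arbitrarily. For each $w\in C$ and each $x$ in the support of $P_w^{j_\alpha}$, give the index $(w,j,x-V(w))$ the level of $w$ and the weight $p_\alpha(w)P_w^{j_\alpha}(x)$. Put all remaining indices of the option, if any, in one last level.

Let $\pi:W'\to W$ be the projection, and let $X\subseteq C$ be nonempty. Condition on the part of $(C,j_\alpha)$ that lies over $X$. The support of the resulting probability projects onto $\mathrm{top}(X)$, and its lottery is $P^{j_\alpha}(\mathrm{top}(X))$.

We show by induction that the new truth set of every $\varphi$ is $\pi^{-1}\|\varphi\|$. Atoms and Boolean cases are immediate. The cases $\Box$, $[\alpha]$, and $K_\alpha$ hold because moments, actions, and options project onto their old counterparts. The case $B_\alpha$ follows from the description of supports.

For $\odot$ and $\odot_{\mathcal S}$, consider a new state. It lies in one new moment, so $t$ is constant on it. The values on its intersection with an action or option are the corresponding old values, shifted by $t$. Thus $\trianglelefteq$ holds between two new actions or options iff it holds between their projections. The undominated ones are therefore exactly the copies of undominated ones.

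For $O_\alpha^\psi$, there is nothing to prove if no option of the decision problem meets $\|\psi\|$. Otherwise let $i$ be the greatest rank of a set $\mathrm{top}(C\cap\|\psi\|)$ in that problem. By (1), each old option of rank $i$ has a copy whose conditional lottery is indifferent to $L_i$. No copy does better, and all copies of options of lower rank do strictly worse. So the new best options project onto exactly the old best options. This completes the induction.

(b) Let $p$ be the common prior. Each option now has a single level. Add to each $J_\alpha$ a symbol $*$, and call $\alpha$ *active* in $j$ if $j_\alpha\ne*$. Choose $x_0$ below all values used by the envelopes. For small $\varepsilon>0$, put $\theta=(1-\varepsilon)^{|Ags|-1}$.

Draw $w$ according to $p$. Independently of $w$ and of one another, let each $j_\alpha$ be $*$ with probability $1-\varepsilon$, and otherwise uniform on $J_\alpha$. Then draw $x$ from

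$$\begin{cases}\delta_{x_0}&\text{if no agent is active,}\\ \big(P_w^{j_\alpha}-(1-\theta)\delta_0\big)/\theta&\text{if only }\alpha\text{ is active,}\\ \delta_0&\text{if several agents are active.}\end{cases}$$

The middle expression is a lottery for small $\varepsilon$, because $P_w^{j_\alpha}(0)>0$.

The new indices are the triples $(w,j,x)$ of positive probability, with value $x$. Their distribution is the new common prior. A new moment is the preimage of an old one. Actions and options of $\alpha$ are specified by their old counterparts and $j_\alpha$. Every pair $(w,j)$ occurs, so this is a model. It is classical: a new state of $\alpha$ is specified by an old state and the other coordinates of $j$, and all coordinates of $j$ were drawn independently.

Let $Y\subseteq C$ be nonempty. If $j_\alpha\ne*$, the lottery of $(C,j_\alpha)$ over $Y$ is exactly $P^{j_\alpha}(Y)$, since no other agent is active with probability $\theta$. If $j_\alpha=*$, the lottery is supported in a fixed finite set and gives $x_0$ probability at least $\theta$. We have $\delta_{x_0}\prec_\alpha L_1$, so by continuity this lottery is worse than $L_1$ for small $\varepsilon$. Options with $j_\alpha=*$ are then never best. The induction of (a) applies, with the two dominance cases omitted. ∎

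### B. Constructing envelopes

Fix an agent and omit its subscript. For $z\in\mathbb R^W$, write $z(Y)=\sum_{w\in Y}z_w$, and likewise $p(Y)$ for the weights.

**Lemma 2.** *A regular mixture-averse rule induces balanced rankings.*

*Proof.* Let $\mathbf 1_X=\sum_ic_i\mathbf 1_{Y_i}$ for flat sets, with all $c_i>0$. Then $P=\lambda(X)$ is the mixture of the lotteries $P_i=\lambda(Y_i)$ with the positive coefficients $c_ip(Y_i)/p(X)$. Suppose that all $P_i\preceq P$ and that $P_1\prec P$.

Choose $x$ above the support of $P_1$. By continuity, $P_1'=(1-\varepsilon)P_1+\varepsilon\delta_x\prec P$ for small $\varepsilon>0$. Replace $P_1$ by $P_1'$ in the mixture. By monotonicity, the result is strictly better than $P$. By repeated use of mixture aversion, it is no better than its best component, and hence no better than $P$. This is a contradiction. ∎

The next lemma is an ordinal relative of Kalai and Zemel's description of totally balanced games as minima of additive games [13]. Using two-outcome lotteries to neutralize attitudes toward risk is a standard device [20].

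**Lemma 3.** *A balanced ranking has an envelope for every regular rule.*

*Proof.* For each flat $X$, we seek $z^X\in\mathbb R^W$ such that, for flat $Y$,

$$z^X(X)=0,\qquad z^X(Y)\le0\ \text{ if }\rho(Y)=\rho(X),\qquad z^X(Y)<0\ \text{ if }\rho(Y)<\rho(X).$$

Suppose there is none. Motzkin's transposition theorem then gives an identity $\sum_Yc_Y\mathbf 1_Y=c\mathbf 1_X$, summed over flat sets of rank at most $\rho(X)$. Here all $c_Y\ge0$, and $c_Y>0$ for some $Y$ of strictly smaller rank. The left side is nonnegative and nonzero, so $c>0$. This contradicts balance.

Rescale $z^X$ so that $z^X(Y)\le-p(Y)$ whenever $\rho(Y)<\rho(X)$. Choose $M\ge1$ that bounds all the numbers $|z_w^X|/p(w)$. Put

$$t_i=(1+M)^i,\qquad v_w^X=t_{\rho(X)}\big(1+z_w^X/p(w)\big).$$

If $\rho(X)=i$, the weighted mean of $v^X$ on a flat set $Y$ is $t_i\big(1+z^X(Y)/p(Y)\big)$. This mean is:

- equal to $t_i$ if $Y=X$;
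- at most $t_i$ if $\rho(Y)=i$;
- at most $0$ if $\rho(Y)<i$;
- at most $t_i(1+M)=t_{i+1}$ if $\rho(Y)>i$.

In every case it is at most $t_{\rho(Y)}$. Apply one increasing affine map that sends all $v_w^X$ and $t_1,\dots,t_d$ into $(0,1)$, and keep the same names. Let $J$ be the set of flat sets, and put $P_w^X=\mathbf b(v_w^X)$ and $L_i=\mathbf b(t_i)$. The map $\mathbf b$ is affine, and every regular rule orders the lotteries $\mathbf b(t)$ by $t$. Hence (1) holds. ∎

For the other half of the dichotomy, we first sharpen an arbitrary failure of mixture aversion.

**Lemma 4.** *Let $\succeq$ be regular and not mixture-averse. There are an affine map $\ell$ from $[0,1]$ to lotteries and a point $t^*\in(0,1)$ such that $\ell(t)\prec\ell(t^*)$ for all $t\ne t^*$. Every $\ell(t)$ can be taken to give $0$ positive probability.*

*Proof.* Take $P,Q$ with a mixture strictly better than both. Let $F$ contain their supports and $0,1$, and let $U$ be a continuous representation on $\Delta(F)$. Mix a small amount of $\mathbf b(1/2)$ into both $P$ and $Q$. The strict preferences persist, so we may assume that both lotteries give $0$ and $1$ positive probability.

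For small $\varepsilon>0$, all of

$$R(t,s)=(1-t)P+tQ+s(\delta_1-\delta_0),\qquad 0\le t\le1,\ |s|\le\varepsilon,$$

are lotteries that give $0$ positive probability. The function $u(t,s)=U(R(t,s))$ is continuous, and it is strictly increasing in $s$. Let $c=\max_tu(t,0)$. Then $c>u(0,0),u(1,0)$, and we may shrink $\varepsilon$ so that $c>u(0,\varepsilon),u(1,\varepsilon)$.

The set $Z=\{(t,s):u(t,s)\ge c\}$ is compact. It lies in the region $0<t<1$, $s\ge0$, and it meets the line $s=0$. Therefore

$$h(\gamma)=\min_{(t,s)\in Z}(s-\gamma t)$$

is a concave function with $|h(\gamma)|\le|\gamma|$. Choose $\gamma$ with $|\gamma|\le\varepsilon/2$ at which $h$ is differentiable.

If $(t,s)$ attains the minimum for this $\gamma$, then $h(\gamma')\le h(\gamma)-(\gamma'-\gamma)t$ for all $\gamma'$. Hence $t=-h'(\gamma)$, and the minimizer $(t^*,s^*)$ is unique. The segment $s=h(\gamma)+\gamma t$, $0\le t\le1$, stays within $|s|\le\varepsilon$ and meets $Z$ only at this point. So $\ell(t)=R(t,h(\gamma)+\gamma t)$ has the required properties. ∎

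**Lemma 5.** *Every ranking has an envelope for every regular rule that is not mixture-averse.*

*Proof.* Take $\ell$, $t^*$, and $U$ from Lemma 4 and its proof, and put $g=U\circ\ell$.

For each flat $X$, define $z^X$ to be $|X|-1$ at one member of $X$, to be $-1$ at the other members, and to be $-|X|$ outside $X$. Then $z^X(X)=0$, and $z^X(Y)\ne0$ for every other nonempty $Y$.

Choose $\eta>0$ so small that all the numbers $t^*+\eta z_w^X/p(w)$ lie in $(0,1)$. For flat $Y\ne X$ we have

$$g\big(t^*+\eta z^X(Y)/p(Y)\big)<g(t^*).$$

There are finitely many such pairs. So we can choose $c<g(t^*)$ and $\tau_0>0$ such that, for all $\tau\in[0,\tau_0]$, the numbers $t^*+\tau+\eta z_w^X/p(w)$ lie in $(0,1)$ and

$$g\big(t^*+\tau+\eta z^X(Y)/p(Y)\big)<c\quad\text{whenever }Y\ne X.$$

Since $g(t^*+\tau_0)<g(t^*)$, the intermediate value theorem provides $\tau_1,\dots,\tau_d\in[0,\tau_0]$ with $c<g(t^*+\tau_1)<\dots<g(t^*+\tau_d)$. Let $J$ be the set of flat sets, and put

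$$L_i=\ell(t^*+\tau_i),\qquad P_w^X=\ell\big(t^*+\tau_{\rho(X)}+\eta z_w^X/p(w)\big).$$

Because $\ell$ is affine, $P^X(X)=L_{\rho(X)}$, while $P^X(Y)\prec L_1$ for every flat $Y\ne X$. This gives (1). ∎

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Suppose that an unconditional formula is satisfied under some profile, and take the induced ranked model. For every flat subset $Y$ of an option $C$, replace $\rho_\alpha(Y)$ by $\rho_\alpha(\mathrm{top}(C))$. Unconditional formulas are unaffected.

For any regular rule, the new ranking has an envelope with $|J|=1$. Take $L_i=\mathbf b(i/(d+1))$, and $P_w=L_{\rho_\alpha(\mathrm{top}(C))}$ for $w\in C$. By Lemma 1(a), the formula is satisfiable under every profile of regular rules, with the same bound on the number of actions. ∎

*Proof of Theorem 2.* (a) By Lemma 2, a model under $\mathbf R$ induces a ranked model that is balanced for the agents in $A(\mathbf R)$. Conversely, take any such ranked model. Lemma 3 gives envelopes for the agents in $A(\mathbf R)$, and Lemma 5 gives envelopes for the others. By Lemma 1(a), every formula satisfied in it is satisfiable under $\mathbf R$.

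(b) Suppose that $\rho_\alpha$ is balanced and that $O_\alpha\neg K_\alpha q$ fails. Then some option $C\subseteq\|K_\alpha q\|$ is best given $\top$. Put $X=\mathrm{top}(C)$. By balance, one of $X\cap\|r\|$ and $X\setminus\|r\|$ is nonempty and has rank at least $\rho_\alpha(X)$. For an induced ranking, this also follows directly from mixture aversion. By symmetry, suppose that the set is $X\cap\|r\|$. It then equals $\mathrm{top}(C\cap\|r\|)$.

The condition $K_\alpha q\to r$ leaves the options outside $\|K_\alpha q\|$ unchanged, and their ranks are at most $\rho_\alpha(X)$. So some option inside $\|K_\alpha q\|$ is best given this condition, and the antecedent of $\mathrm{Cases}_\alpha$ fails. By (a), the formula is valid when $\alpha\in A(\mathbf R)$.

Now let $\alpha\notin A(\mathbf R)$. Take one moment $\{w_1,w_2,w_3\}$ with the uniform common prior. Let $\alpha$'s actions and options be $\{w_1,w_2\}$ and $\{w_3\}$. Give every other agent one action and a constant ranking, which is balanced. Put $\|q\|=\{w_1,w_2\}$ and $\|r\|=\{w_1\}$. Let $\alpha$ give $\{w_1\}$ and $\{w_2\}$ rank $1$, give $\{w_3\}$ rank $2$, and give $\{w_1,w_2\}$ rank $3$. This ranked model refutes $\mathrm{Cases}_\alpha$, so by (a) the formula is not in $\mathrm{Log}(\mathbf R)$.

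(c) The equivalence follows from (a) and (b). Both kinds of regular rule exist, as $\mathrm{EU}$ and Example 1 show.

For classical models, use Lemma 1(b) in place of Lemma 1(a). The countermodel in (b) is classical, and $\mathrm{Cases}_\alpha$ is dominance-free. ∎

### D. Proofs of Theorems 3 and 4

Fix $k\ge2$ and an agent, whose subscript we omit. A *measure* will be a nonzero, nonnegative, finitely supported measure on $\mathbb R$. A rule compares measures by normalizing them.

A *pattern on $n$* is a weak order on the nonempty subsets of $[n]=\{1,\dots,n\}$. A rule *realizes* it if there are measures $m_1,\dots,m_n$ such that the rule orders the sums $\sum_{i\in X}m_i$ as the pattern orders the sets $X$.

**Lemma 6.** *For every pattern $\Pi$ there is a formula $\chi_\Pi$ that is satisfiable in a $k$-bounded model under a rule iff the rule realizes $\Pi$.*

*Proof.* Using atoms $q_1,\dots,q_k,r_1,\dots,r_n$, put

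$$o_l=K\Big(q_l\wedge\bigwedge_{l'\ne l}\neg q_{l'}\Big),\qquad \mathrm{Names}=\bigwedge_{l\le k}\Diamond o_l,\qquad r_X=\bigvee_{i\in X}\Big(r_i\wedge\bigwedge_{i'\ne i}\neg r_{i'}\Big).$$

In a $k$-bounded model, $\mathrm{Names}$ implies that the decision problem has exactly $k$ options $C_1,\dots,C_k$, where $o_l$ holds on $C_l$ only.

Let $\chi_\Pi$ be the conjunction of $\mathrm{Names}$, the formulas $\Diamond(o_1\wedge\neg B^{r_{[n]}}\neg r_{\{i\}})$ for $i\le n$, and two clauses for each pair of nonempty $X,Y\subseteq[n]$. With $\psi=(o_1\wedge r_X)\vee(o_2\wedge r_Y)$, these clauses are:

- $\mathsf{May}^\psi o_1$ if $\Pi$ ranks $X$ at least as high as $Y$, and its negation otherwise;
- $\mathsf{May}^\psi o_2$ if $\Pi$ ranks $Y$ at least as high as $X$, and its negation otherwise.

Suppose that $\chi_\Pi$ holds. The clauses for $(Y,Y)$ show that $C_1$ and $C_2$ both meet $\|r_Y\|$, with indifferent lotteries. The clauses for $(X,Y)$ then show that $\Pi$ is the order of the lotteries $\lambda(C_1\cap\|r_X\|)$. Restrict $\mu(\cdot\mid C_1\cap\|r_{[n]}\|)$ to $\|r_{\{i\}}\|$, and let $m_i$ be its image under $V$. The belief clauses make each $m_i$ nonzero. By the chain rule, $\lambda(C_1\cap\|r_X\|)$ is the normalization of $\sum_{i\in X}m_i$. So $\Pi$ is realized.

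Conversely, let $m_1,\dots,m_n$ realize $\Pi$. Take one moment with indices $(l,i,x)$, where $l\le k$, $i\le n$, and $m_i(x)>0$. Such an index has value $x$ and weight $m_i(x)$, and it satisfies just the atoms $q_l$ and $r_i$. The fixed agent's actions and options are given by $l$, each with one level. Every other agent has one action. This model satisfies $\chi_\Pi$. ∎

The following condition is Bolker's impartiality [3], a counterpart of Chew's weak substitution [5]. For all measures $m,m',e,e'$,

$$m\sim m',\quad e\not\sim m,\quad m+e\sim m'+e\quad\Longrightarrow\quad m+e'\sim m'+e'.\tag{I}$$

The next lemma is a version of their representation theorems (see also [8]). We prove it under our hypotheses.

**Lemma 7.** *A regular rule that satisfies* (I) *is a weighted-utility rule.*

*Proof.* Write $m\equiv m'$ if $m\sim m'$ and $m+e\sim m'+e$ for every $e$. This equivalence relation is compatible with addition and with multiplication by positive scalars.

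Let $m$ be supported in $[-N,N]$, where $N$ is a positive integer. Choose a lottery $Q\sim m$ on $\{-N,N\}$, and put $e=\delta_{-N-1}$. By monotonicity, $e\prec m+e\prec Q$. As $s$ runs over $(0,\infty)$, the normalization of $sQ+e$ moves continuously from $e$ to $Q$. So $sQ+e\sim m+e$ for some $s$, and (I) gives $m\equiv sQ$.

Thus $m\equiv a\delta_{-N}+b\delta_N$ for some nonzero pair $z_N(m)=(a,b)$ of nonnegative numbers. The pair is unique. Two indifferent measures on $\{-N,N\}$ are proportional, and if they remain indifferent after adding $e$, monotonicity makes their masses equal. It follows that $z_N$ is additive and positively homogeneous, and that

$$m\preceq m'\iff\det\big(z_N(m),z_N(m')\big)\ge0.\tag{2}$$

On the domain of $z_N$ we have $z_{N+1}=T_Nz_N$, where the matrix $T_N$ has columns $z_{N+1}(\delta_{-N})$ and $z_{N+1}(\delta_N)$. Its determinant is positive by (2). The maps $(T_{N-1}\cdots T_1)^{-1}z_N$ therefore extend one another. Together they define an additive, positively homogeneous map $z$ on all measures, which also satisfies (2).

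The image of $z$ is a convex cone that omits $0$. Hence some nonzero linear functional $f$ is nonnegative on it. If $|x|<N$, then $z(\delta_x)$ is a strictly positive combination of the linearly independent vectors $z(\delta_{-N})$ and $z(\delta_N)$. So $\omega(x)=f(z(\delta_x))$ is positive.

Choose a linear functional $g$ with $\det(y,y')=f(y)g(y')-g(y)f(y')$, and put $u(x)=g(z(\delta_x))/\omega(x)$. By (2), the rule compares the ratios $\int u\,\omega\,dm\big/\int\omega\,dm$. ∎

*Proof of Theorem 3.* (a) Take a $k$-bounded model under $\mathrm{EU}$. After an increasing affine change, its values lie in $(0,1)$. For any regular rule, the lotteries $P_w=\mathbf b(V(w))$ give an envelope of the induced ranking with $|J|=1$. Here $L_i=\mathbf b(t_i)$, where $t_i$ is the common expectation of the flat sets of rank $i$. Lemma 1(a) gives $\mathrm{Log}_k(\succeq)\subseteq\mathrm{Log}_k(\mathrm{EU})$.

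Suppose that $\succeq$ is the weighted-utility rule given by $u$ and $\omega$. By monotonicity, $u$ is strictly increasing. In a model under $\succeq$, multiply every weight $p_\alpha(w)$ by $\omega(V(w))$, and then replace $V$ by $u\circ V$. Levels and dominance are unchanged, and the new expectations are the old weighted utilities. So the same formulas hold under $\mathrm{EU}$, and the two logics are equal.

Let $\mathrm{Imp}$ be the conjunction of $\neg\chi_\Pi$ over the finitely many patterns on $4$ that violate (I), where $1,2,3,4$ stand for $m,m',e,e'$. By Lemma 6, $\mathrm{Imp}\in\mathrm{Log}_k(\succeq)$ iff $\succeq$ satisfies (I). The rule $\mathrm{EU}$ satisfies (I), because the hypotheses force $m$ and $m'$ to have the same mean and the same mass. Hence equality of the logics implies that $\mathrm{Imp}$ is valid. By Lemma 7, validity of $\mathrm{Imp}$ implies that $\succeq$ is a weighted-utility rule. The three conditions are therefore equivalent.

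(b) Suppose that $\succeq$ compares the expectations of a strictly increasing $u$. Replacing $V$ by $u\circ V$ turns each model under $\succeq$ into a model under $\mathrm{EU}$ with the same true formulas. It also preserves being classical and $k$-bounded.

For the converse, let $\mathrm{Tie}(\psi)$ be $\mathsf{May}^{\psi\wedge(o_1\vee o_2)}o_1\wedge\mathsf{May}^{\psi\wedge(o_1\vee o_2)}o_2$, and consider

$$\mathrm{Names}\wedge K\Box(\Box r\vee\Box\neg r)\wedge\mathrm{Tie}(r)\wedge\mathrm{Tie}(\neg r)\ \to\ \mathrm{Tie}(\top).\tag{3}$$

Under its antecedent, $\|r\|$ is a union of moments within the decision problem. In a classical model, it thus has the same probability given $C_1$ as given $C_2$. So (3) is valid for $\mathrm{EU}$ on $k$-bounded classical models.

Given lotteries $P\sim Q$ and $R$, take two equally likely moments, with $r$ true exactly at the first. Give the agent $k$ named options, equally likely and independent of the moment, each consisting of one action at each moment. Let $C_1$ and $C_2$ yield $P$ and $Q$ at the first moment, and let all remaining actions yield $R$. Give every other agent one action at each moment and a single option. This model is classical and $k$-bounded, and it satisfies the antecedent of (3).

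Validity of (3) therefore gives $\frac12P+\frac12R\sim\frac12Q+\frac12R$. By Herstein and Milnor [11], a weak order on a mixture set that has this property and is continuous along mixtures has an affine representation. On lotteries, such a representation is the expectation of some $u$. By monotonicity, $u$ is strictly increasing. ∎

*Proof of Theorem 4.* Consider the following conditions on measures $m_1,\dots,m_{a+b},e,e'$:

1. $m_1\sim\dots\sim m_{a+b}$;
2. $m_1+e'\sim\dots\sim m_{a+b}+e'\prec m_1$;
3. $m_1+\dots+m_a+e\ \sim\ m_{a+1}+\dots+m_{a+b}+e\ \succ\ m_1$.

Take the disjunction of $\chi_\Pi$ over the patterns on $a+b+2$ that meet these conditions. By Lemma 6, it suffices to show that the conditions can be met under $\succeq_\kappa$ iff $b/a\le\kappa$.

Define $G_m$ for measures by the formula in Section 3. It is additive in $m$ and concave in $c$. Its slopes lie between $-\kappa|m|$ and $-|m|$, where $|m|$ is the mass of $m$.

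Suppose that the conditions hold. Let $c_0$, $c_-$, and $c_+$ be the common scores in the three chains of indifferences, respectively, so that $c_-<c_0<c_+$. By condition 2, $G_{m_i}(c_-)=-G_{e'}(c_-)$ for every $i$. Hence

$$\sigma=\frac{G_{m_i}(c_-)}{c_0-c_-}>0$$

does not depend on $i$. Put $s_i=-G_{m_i}(c_+)/(c_+-c_0)$. Since $G_{m_i}(c_0)=0$, concavity and the slope bounds give

$$\sigma\le s_i\le\kappa|m_i|\le\kappa\sigma.$$

Condition 3 gives $\sum_{i\le a}s_i=\sum_{i>a}s_i$. Therefore $b\sigma\le a\kappa\sigma$, that is, $b/a\le\kappa$.

Conversely, let $b/a\le\kappa$, and put $\nu=(\delta_{-1}+\kappa\delta_1)/(2\kappa)$. At $c=-1,0,1$, the function $G_\nu$ takes the values $1,0,-1$, and $G_{\delta_0}$ takes the values $1,0,-\kappa$. So some convex combination $\nu'$ of $\nu$ and $\delta_0$ gives the values $1,0,-b/a$.

Take $m_i=\nu'$ for $i\le a$ and $m_i=\nu$ for $i>a$. Take $e'=\delta_{-2}/\kappa$ and $e=b\delta_2$. The three chains of indifferences hold with scores $0$, $-1$, and $1$, as required.

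Any two distinct values of $\kappa$ are separated by a rational $b/a>1$, so their logics differ. Only countably many sets of formulas are recursively enumerable, which gives the last assertion. ∎
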